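\documentclass{article}

\usepackage{amsmath, amssymb, amsfonts, latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\fc}{{\mathcal F}}
\newcommand{\wc}{{\mathcal W}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Real Planes and the Stability of Phase Retrievable Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Balan's theorem that a phase retrievable frame for $\C^n$ stays phase retrievable when its vectors are slightly moved. One linear identity, used twice, shows that phase retrieval fails exactly when some real plane contains a unit vector orthogonal to each frame vector in turn. The theorem then follows from compactness and the Cauchy--Schwarz inequality. The argument needs no lifting to matrices, no spectral theorem and no Jacobian, and it produces the largest possible perturbation radius. We also show that this radius equals an optimal lower Lipschitz bound of the measurement map.
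\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

In {\em phase retrieval} one wants to recover a vector when only the magnitudes of its linear measurements are known. The frame formulation of the problem goes back to \cite{BCE06}. Since measurement vectors are never realized exactly, it matters whether recovery survives small errors in them.

Let $H=\C^n$, $n\geq1$, with the scalar product taken linear in the first variable. Write $x\sim y$ if $x=cy$ for some $c\in\C$ with $|c|=1$, and put $\hat H=H/\!\sim$. An indexed family $\fc=\{f_1,\ldots,f_m\}$ in $H$ is a {\em frame} if it spans $H$. (A Hilbert space with a finite frame is finite dimensional, so taking $H=\C^n$ loses nothing.) The family is {\em phase retrievable} if the map
\begin{equation}
\label{eq:alpha}
\alpha:\hat H\rightarrow\R^m~~,~~\alpha(x)=\big(|\ip{x}{f_1}|,\ldots,|\ip{x}{f_m}|\big)
\end{equation}
is injective. Such a family is automatically a frame, because a vector $x$ orthogonal to every $f_k$ has $\alpha(x)=\alpha(0)$. Our purpose is to give a simpler proof of the following result.

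\begin{theorem}[Balan \cite{Bal13}]
\label{th1}
Let $\fc=\{f_1,\ldots,f_m\}$ be a phase retrievable frame for $H$. There exists $\rho>0$ such that $\fc'=\{f_1',\ldots,f_m'\}\subset H$ is a phase retrievable frame whenever $\max_k\norm{f_k-f_k'}<\rho$.
\end{theorem}

The proof is in section \ref{sec:stab} and quotes no result on phase retrieval. It also gives the largest admissible $\rho$, in formula (\ref{eq:rho}).

The earlier proofs known to us are the following.
\begin{enumerate}
\item Balan \cite{Bal13} starts from a criterion of \cite{BCMN14,Bal16} on the second smallest eigenvalue of a family of real $2n\times2n$ matrices. He estimates how these matrices change with the frame, and obtains an explicit radius.
\item Conca, Edidin, Hering and Vinzant \cite[Remark 4.4]{CEHV15} apply compactness to the criterion of \cite[Lemma 9]{BCMN14}: injectivity fails if and only if $\ip{Qf_k}{f_k}=0$ for all $k$ and some Hermitian $Q$ of rank one or two. That criterion is proved by lifting $x$ to $xx^*$, diagonalizing $Q$, and separating cases by the signs of its eigenvalues.
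\item Wang and Xu \cite[Theorems 2.2 and 2.3]{WX19} polarize the squared measurements, pass to real coordinates, and characterize injectivity by the rank of a Jacobian. They conclude by compactness and semicontinuity of the rank.
\item Alharbi, Freeman, Ghoreishi, Lois and Sebastian \cite{AFGLS} start from a lower Lipschitz bound for $\alpha$, reduce to orthogonal pairs by \cite{AAFG}, and estimate the perturbed bound. Ch\'avez-Dom\'{\i}nguez and Isu \cite{CI26} extend both the orthogonal reduction and the openness statement to super operators.
\end{enumerate}
The second and third proofs are the shortest of these, and neither gives a value for $\rho$. In both, the work lies in the criterion, and the compactness step is routine. We keep that step and replace the criterion by one that is read directly from the definition of $\sim$. The point is that $|a|=|b|$ is the relation $\sim$ in dimension one. A single test therefore decides both whether two vectors are equivalent and whether a measurement confuses them, and no measurement has to be squared. The obstruction to phase retrieval then takes the form $\ip{w_k}{f_k}=0$ with unit vectors $w_k$, so the perturbation estimate is one application of Cauchy--Schwarz. This uses the particular form of (\ref{eq:alpha}); we do not treat the more general measurements of \cite{WX19,CI26}.

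The last two sections are not needed for Theorem \ref{th1}. In section \ref{sec:radius} we recover and improve the explicit radius of \cite{Bal13}. In section \ref{sec:non} we identify the distance to the non phase-retrievable families with the lower Lipschitz bound of $\alpha$.

The real case suggests the shape of the criterion. By \cite{BCE06}, a family in $\R^n$ fails phase retrieval exactly when it splits into two parts, neither of which spans. Equivalently, there are unit vectors $w_k\perp f_k$ that take at most two values. In $\C^n$ the condition will be that they span at most two real dimensions.

\section{Notations}
\label{sec:not}

We use the relation $\sim$ in any complex vector space. In $\C$ itself, $a\sim b$ means $|a|=|b|$.

A {\em real plane} is a two dimensional subspace of $H$ regarded as the real vector space $\R^{2n}$. Set
\[
\wc=\{w=(w_1,\ldots,w_m)~:~w_1,\ldots,w_m\mbox{ are unit vectors in a common real plane}\}.
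\]
This set is nonempty and bounded. It is closed, since lying in a common real plane means that all $3\times3$ minors of the real $2n\times m$ matrix with columns $w_k$ vanish. Hence $\wc$ is compact.

\section{Stability by Real Planes}
\label{sec:stab}

We begin with two lemmas. The second is the first one applied twice.

\begin{lemma}
\label{lem1}
Let $u,v$ be vectors in a complex vector space. Then $u+iv\sim u-iv$ if and only if $u$ and $v$ are linearly dependent over $\R$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem1}}

For $z=s+it$ with $s,t\in\R$ we have
\begin{equation}
\label{eq:id}
\bar z(u+iv)+z(u-iv)=2(su+tv).
\end{equation}
As $z$ runs over the unit circle, so does $-z/\bar z=-z^2$. Thus the left side vanishes for some $|z|=1$ exactly when $u+iv\sim u-iv$. The right side does so exactly when $u,v$ are dependent over $\R$. $\Box$

\begin{lemma}
\label{lem2}
A family $\{f_1,\ldots,f_m\}\subset H$ fails to be phase retrievable if and only if there is $w\in\wc$ with $\ip{w_k}{f_k}=0$ for $1\leq k\leq m$.
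\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem2}}

Every pair $x,y\in H$ can be written as $x=u+iv$, $y=u-iv$ with $u,v\in H$. By Lemma \ref{lem1} in $H$, we have $x\not\sim y$ if and only if $u,v$ are a basis of a real plane $P$; every real plane arises in this way. For such a pair, Lemma \ref{lem1} in $\C$ says that $|\ip{x}{f_k}|=|\ip{y}{f_k}|$ if and only if $\ip{u}{f_k}$ and $\ip{v}{f_k}$ are dependent over $\R$, that is, if and only if $P$ contains a unit vector $w_k$ orthogonal to $f_k$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{th1}}

Set
\begin{equation}
\label{eq:rho}
\rho=\min_{w\in\wc}\ \max_{1\leq k\leq m}|\ip{w_k}{f_k}|.
\end{equation}
The minimum is attained because $\wc$ is compact, so $\rho>0$ by Lemma \ref{lem2}. If $\fc'$ is not phase retrievable, the same lemma gives $w\in\wc$ with $\ip{w_k}{f_k'}=0$ for all $k$, and then
\begin{equation}
\label{eq:cs}
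\rho\leq\max_k|\ip{w_k}{f_k-f_k'}|\leq\max_k\norm{f_k-f_k'}.
\end{equation}
This proves the theorem. $\Box$

\begin{remark}
\label{rem:sharp}
No radius larger than (\ref{eq:rho}) works. Take a minimizer $w$ and put $f_k'=f_k-\ip{f_k}{w_k}w_k$. Then $\ip{w_k}{f_k'}=0$ for all $k$, so $\fc'$ is not phase retrievable, while $\max_k\norm{f_k-f_k'}=\rho$.
\end{remark}

\begin{remark}
Up to constant factors, $u$ and $v$ are the sum and the difference of $x$ and $y$. This substitution is standard \cite{BCMN14,Bal16}, and it is written as $u\pm iv$ for real polynomials in \cite{Kim26}. For vectors in $H$, the content of Lemma \ref{lem1} occurs in the proof of \cite[Theorem 2.2]{WX19}, and Lemma \ref{lem2} could be deduced from that theorem. The step we have not found in earlier work is to apply Lemma \ref{lem1} to the scalar measurements as well. This is what replaces polarization and produces the vectors $w_k$ and formula (\ref{eq:rho}).
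\end{remark}

\section{Explicit Bounds for the Radius}
\label{sec:radius}

Let $\fc$ be phase retrievable, and let $B$ be an upper frame bound, so that $\sum_k|\ip{x}{f_k}|^2\leq B\norm{x}^2$ for all $x$. The proof in \cite{Bal13} yields the radius
\begin{equation}
\label{eq:balan}
\min\left(\frac{1}{\sqrt m}\,,\,\frac{\min(1,a_0)}{4(3B+2)^{3/2}}\right).
\end{equation}
Here $a_0$ is the minimum, over unit vectors $u$, of the second smallest eigenvalue of the real quadratic form $y\mapsto\sum_k\big(\re(\ip{u}{f_k}\ip{f_k}{y})\big)^2$. This form is nonnegative and vanishes at $iu$. So the eigenvalue is its minimum over $y=iv$, where $v$ is a unit vector with $\re\ip{u}{v}=0$. We call such a pair $u,v$ {\em real orthonormal}. Thus
\begin{equation}
\label{eq:a0}
a_0=\min_{u,v\ {\rm real\ orthonormal}}\ \sum_{k=1}^m\big(\im(\ip{u}{f_k}\ip{f_k}{v})\big)^2 .
\end{equation}

\begin{proposition}
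\label{prop1}
The radius (\ref{eq:rho}) satisfies $\sqrt{a_0/(2B)}\leq\rho\leq a_0^{1/4}$.
\end{proposition}

\begin{remark}
Since $\min(1,a_0)\leq\sqrt{a_0}$ and $4(3B+2)^{3/2}>\sqrt{2B}$, the lower bound is always larger than (\ref{eq:balan}).
\end{remark}

\noindent{\bf Proof of Proposition \ref{prop1}}

Let $P$ be a real plane with real orthonormal basis $u,v$. Let $\sigma_k\leq\tau_k$ be the singular values of the real linear map $P\rightarrow\C$, $h\mapsto\ip{h}{f_k}$. Computing its determinant and its Hilbert--Schmidt norm gives
\[
\sigma_k\tau_k=|\im(\ip{u}{f_k}\ip{f_k}{v})|~~,~~\sigma_k^2+\tau_k^2=|\ip{u}{f_k}|^2+|\ip{v}{f_k}|^2 .
\]
In particular $\sum_k\tau_k^2\leq2B$, and therefore
\begin{equation}
\label{eq:sv}
\big(\max_k\sigma_k\big)^4\leq\sum_{k=1}^m\sigma_k^2\tau_k^2\leq2B\big(\max_k\sigma_k\big)^2 .
\end{equation}
Now $\sigma_k$ is the minimum of $|\ip{h}{f_k}|$ over unit vectors $h\in P$, and the vectors $w_k$ in (\ref{eq:rho}) may be chosen independently within $P$. Hence $\rho=\min_P\max_k\sigma_k$. Minimizing (\ref{eq:sv}) over $P$ and using (\ref{eq:a0}), we get $\rho^4\leq a_0\leq2B\rho^2$. $\Box$

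\section{Distance to Non Phase-Retrievable Families}
\label{sec:non}

For an injective linear map between Euclidean spaces, the smallest singular value is both the lower Lipschitz bound and the distance to the noninjective maps. Taking norms in (\ref{eq:id}) gives the analogous fact for phase retrieval. For $1\leq p\leq\infty$ set
\[
\rho_p(\fc)=\min_{w\in\wc}\big\|(\ip{w_k}{f_k})_{k=1}^m\big\|_p~~,~~
d_p(\fc,\fc')=\big\|(\norm{f_k-f_k'})_{k=1}^m\big\|_p ,
\]
so that $\rho_\infty(\fc)$ is the radius (\ref{eq:rho}). Let $D(x,y)=\min_{|c|=1}\norm{x-cy}$.

\begin{proposition}
\label{prop2}
For every family $\fc$ of $m$ vectors in $H$ and every $1\leq p\leq\infty$,
\[
\min_{\fc'\ {\rm not\ phase\ retrievable}}d_p(\fc,\fc')\;=\;\rho_p(\fc)\;=\;\min_{x\not\sim y}\frac{\norm{\alpha(x)-\alpha(y)}_p}{D(x,y)} .
\]
\end{proposition}

\begin{remark}
It is known that the right side is positive for phase retrievable frames \cite{BZ16,CCD16}, and that it can be computed on orthogonal pairs \cite{AAFG}. In $\R^n$ its value for $p=2$ was found in \cite{BW15}.
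\end{remark}

\begin{remark}
Call $\fc$ $C$-stable if $D(x,y)\leq C\norm{\alpha(x)-\alpha(y)}_2$ for all $x,y$. By \cite[Theorem 1.2]{AFGLS}, stability persists when $\sum_k\norm{f_k-f_k'}^2<\varepsilon$ and $\varepsilon<2^{-4}C^{-4}B^{-1}$. Proposition \ref{prop2} and the triangle inequality give $\rho_2(\fc')\geq C^{-1}-\sqrt{\varepsilon}$. So $\fc'$ is $(C^{-1}-\sqrt\varepsilon)^{-1}$-stable for every $\varepsilon<C^{-2}$. When $C$ is the best constant for $\fc$, the threshold $C^{-2}$ cannot be increased.
\end{remark}

\noindent{\bf Proof of Proposition \ref{prop2}}

The first equality follows from (\ref{eq:cs}) and Remark \ref{rem:sharp}, with the maximum over $k$ replaced by the $p$-norm.

For the second, write $x=u+iv$ and $y=u-iv$. Take norms in (\ref{eq:id}), first in $H$ and then in $\C$, and minimize over $|z|=1$. Since $\min_{|c|=1}|a-cb|=\big||a|-|b|\big|$ for $a,b\in\C$, we obtain
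\begin{align}
D(x,y)&=2\min_{s^2+t^2=1}\norm{su+tv},\label{eq:D}\\
\big||\ip{x}{f_k}|-|\ip{y}{f_k}|\big|&=2\min_{s^2+t^2=1}|\ip{su+tv}{f_k}|.\label{eq:Dk}
\end{align}
Suppose $x\not\sim y$, so that $u,v$ are independent over $\R$. Let $h_k=s_ku+t_kv\neq0$ attain the minimum in (\ref{eq:Dk}), and put $w_k=h_k/\norm{h_k}$. Then $w\in\wc$, and by (\ref{eq:D}),
\[
\big||\ip{x}{f_k}|-|\ip{y}{f_k}|\big|=2\norm{h_k}\,|\ip{w_k}{f_k}|\geq D(x,y)\,|\ip{w_k}{f_k}| .
\]
Hence $\norm{\alpha(x)-\alpha(y)}_p\geq\rho_p(\fc)D(x,y)$.

To get equality, take $w\in\wc$ attaining $\rho_p(\fc)$, and let $u,v$ be a real orthonormal basis of a real plane containing all the $w_k$. For $x=u+iv$ and $y=u-iv$, (\ref{eq:D}) gives $D(x,y)=2$. Each $w_k$ has the form $su+tv$ with $s^2+t^2=1$, so the quantity (\ref{eq:Dk}) is at most $2|\ip{w_k}{f_k}|$. Thus $\norm{\alpha(x)-\alpha(y)}_p\leq\rho_p(\fc)D(x,y)$ for this pair. $\Box$

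\end{document}
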